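\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=52pc,textwidth=35pc]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal T}
\newcommand{\Eq}{\mathcal E}
\newcommand{\Po}{\mathcal P}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}

\title{Root florets and polynomial-delay listing\\ of statistically equivalent staged trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The root floret of a staged tree is known to generate a minimal prime of the ideal of its atomic monomials. We replace this necessary condition by an exact description of the root florets of all trees which represent a given staged tree model. The description holds for every staged tree and can be tested in cubic time. For a square-free tree with $n$ leaves it yields an algorithm which lists the entire statistical equivalence class, or just the members with the same interpolating polynomial, with delay $O(n^4)$. We also show that trees with equal interpolating polynomials can represent different models, and that recognizing interpolating polynomials of staged trees is NP-complete.
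\end{abstract}

\section{Introduction}

Staged trees, or chain event graphs, are discrete graphical models which include the discrete Bayesian networks~\cite{SA}. Many trees can represent one model, and a causal reading of one of them has to be compared with the others. For Bayesian networks the equivalent graphs are well understood~\cite{AMP} and can be listed with linear delay between consecutive outputs~\cite{WLBL}. For square-free staged trees, G\"orgen and Smith~\cite{GS} studied equivalence through two operators called swap and resize. G\"orgen, Bigatti, Riccomagno and Smith~\cite[Theorem~2]{GBRS} then proved that the root-floret labels of any staged tree generate a minimal prime of the ideal of its atomic monomials. Their algorithm \texttt{StagedTrees} tries these primes recursively and finds all staged trees with a given square-free interpolating polynomial. It may reject exponentially many primes, and it does not reach trees with a different parametrization. Later, Duarte, Marigliano and Sturmfels~\cite[Corollary~16]{DMS} used Horn matrices to decide whether two \emph{given} trees are equivalent. A graphical criterion for the subclass of CStrees is in~\cite{DS}, and a partial description of equivalence classes is in~\cite{LV}. To our knowledge, neither an exact description of the possible root florets nor a listing algorithm with polynomial delay has been given.

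In this paper we provide both. Theorem~\ref{thm:root} shows that the root florets of the trees equivalent to a given one are obtained as follows: start from a stage which meets every root-to-leaf path, repeatedly exchange a set of labels for a stage which occurs equally often on every path, and finally merge labels. Like the minimal-prime theorem, this needs no square-freeness. It tells us exactly which minimal primes are root florets of trees with the same polynomial and model, and it also covers all reparametrizations. Theorem~\ref{thm:list} turns this description into an algorithm which lists the whole statistical equivalence class of a square-free tree with polynomial delay and memory. Our main tool is the closed formula for maximum likelihood estimates, whose use as an invariant of the model we take from~\cite{DMS}.

It matters that we work with the model and not only with the polynomial. Example~\ref{ex:different} shows that, contrary to statements in~\cite{GS,GBRS}, the polynomial does not determine the model. Theorem~\ref{thm:hard} shows that the root-floret question becomes NP-complete when only the polynomial has to be preserved. We close by returning to the Christchurch example of~\cite{GBRS}.

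\section{Staged trees and count vectors}

\subsection{Trees, models and estimates}

Throughout, $\Omega$ is a set of $n\ge2$ atoms and $\NN=\{0,1,2,\dots\}$. Running times count operations on integers of $O(\log n)$ bits.

\begin{definition}[Staged trees]
A \emph{staged tree} $\T$ on $\Omega$ is a rooted tree with leaf set $\Omega$ and labeled edges, subject to the following conditions. Every inner vertex has at least two outgoing edges, and these carry distinct labels. The set of these labels is the \emph{stage} of the vertex. Any two stages are equal or disjoint. The stage of the root is also called the \emph{root floret}.
\end{definition}

We identify a vertex with the set of leaves below it. There are fewer than $n$ inner vertices and fewer than $2n$ edges. An $S$-vertex is a vertex with stage $S$, and a $B$-edge is an edge whose label lies in the set $B$. A path \emph{meets} $B$ if it contains a $B$-edge.

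The \emph{count vector} $\mu_x\in\NN^\Omega$ of a label $x$ records how often $x$ occurs on the path from the root to each leaf. For a set of labels we put $\mu_B=\sum_{x\in B}\mu_x$. The \emph{atomic monomial} of $\omega$ is $\prod_x x^{\mu_x(\omega)}$, and the \emph{interpolating polynomial} $c_\T$ is the sum of the atomic monomials. The tree is \emph{square-free} if all these monomials are. Equivalently, no root-to-leaf path visits a stage twice.

Let $\Pi$ be the set of nonnegative vectors $\theta=(\theta_x)$ with $\sum_{x\in S}\theta_x=1$ for all stages $S$, and write $\theta_S=(\theta_x)_{x\in S}$. We denote the set of positive points of $\Pi$ by $\Pi^\circ$ and call its $0/1$ points \emph{corners}. The \emph{model} of $\T$ is the set of distributions
\[
p_\theta(\omega)=\prod_x\theta_x^{\mu_x(\omega)},\qquad\theta\in\Pi^\circ .
\]
The following facts are standard: for the second see~\cite[Proposition~11]{DMS}.

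\begin{lemma}\label{lem:stat}
Let $\theta\in\Pi^\circ$ and $p=p_\theta$.
\begin{enumerate}
\item For $x\in S$ we have $p\cdot\mu_x=\theta_x\,(p\cdot\mu_S)$. In particular, $p$ determines $\theta$.
\item For $u\in\RR^\Omega_{>0}$, the log-likelihood $\sum_\omega u(\omega)\log p_\theta(\omega)$ has the unique maximizer
\[
\hat\theta_x(u)=\frac{u\cdot\mu_x}{u\cdot\mu_S}\qquad(x\in S).
\]
The map $\hat\theta$ is onto $\Pi^\circ$.
\item If real numbers $\gamma_x$ satisfy $\sum_{x\in S}\theta_x\gamma_x=0$ for every stage $S$, then
\[
\mathrm E_p\Big[\Big(\sum_x\gamma_x\mu_x\Big)^2\Big]=\sum_x\gamma_x^2\,(p\cdot\mu_x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both sides in 1 equal $\theta_x$ times the sum of $p(v)$ over all $S$-vertices $v$. The log-likelihood equals $\sum_x(u\cdot\mu_x)\log\theta_x$ and is maximized separately on each stage. Moreover $\hat\theta(p_\theta)=\theta$ by 1. In 3, the random variable is the sum of the numbers $\gamma_x$ along a random root-to-leaf path. Each summand has conditional mean zero given the preceding edges, so the mixed terms vanish.
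\end{proof}

\subsection{Partial sets and feeders}

For each stage $S$ fix an $S$-vertex $a_S$ of greatest depth. Order the stages by increasing depth of $a_S$, breaking ties arbitrarily. Then every inner vertex strictly below $a_S$ has a stage later than $S$.

\begin{definition}[Feeders]
A set of labels is \emph{partial} if it does not contain a whole stage. A \emph{feeder} of a stage $W$ is a partial set $B$ with $\mu_B=\mu_W$.
\end{definition}

If $B$ is partial, then from any vertex we can walk to a leaf without meeting $B$.

\begin{lemma}\label{lem:feeder}
\begin{enumerate}
\item For $t\in\NN^\Omega$ there is at most one partial set $B$ with $\mu_B=t$. In time $O(n^2)$ we can find it or conclude that there is none.
\item Let $B$ be a feeder of $W$. Then every stage which intersects $B$ is earlier than $W$. Every path starting at the root has at least as many $B$-edges as $W$-edges.
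\end{enumerate}
\end{lemma}

\begin{proof}
1. We determine $B\cap S$ from the last stage to the first. Let $t'$ be $t$ minus the count vectors of the labels of $B$ in stages later than $S$. For $x\in S$ choose a leaf $\omega_x$ below the $x$-edge of $a_S$. Then $t'(\omega_x)$ is a number independent of $x$, plus one if $x\in B$. Since $S\not\subseteq B$, the set $B\cap S$ consists of those $x$ for which $t'(\omega_x)$ is not minimal. At the end we check whether $\mu_B=t$. Altogether we subtract $O(n)$ vectors.

2. Let $x\in S\cap B$ and $y\in S\setminus B$. Follow the $x$-edge and the $y$-edge of $a_S$ and continue to leaves without meeting $B$. The values of $\mu_B=\mu_W$ at these two leaves differ by one. So there is a $W$-vertex strictly below $a_S$, and $W$ is later than $S$. For the last claim, extend the given path to a leaf without meeting $B$ again and use $\mu_B=\mu_W$.
\end{proof}

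So a stage $W$ has at most one feeder, which we denote by $B(W)$. Singletons are partial, so distinct labels have distinct count vectors. From now on we \emph{name labels by their count vectors}. This gives a meaning to common labels and common stages of two trees on $\Omega$, and it identifies trees which differ only in the names of their labels.

\section{Polynomial versus statistical equivalence}

\begin{definition}[Equivalence classes]
The \emph{statistical equivalence class} $\Eq(\T)$ is the set of staged trees on $\Omega$ with the same model as $\T$. We write $\Po(\T)$ for the set of those trees in $\Eq(\T)$ which have the same labels as $\T$.
\end{definition}

Two trees have the same labels precisely when every atom has the same monomial in both. This is the \emph{polynomial equivalence} of~\cite{GS,GBRS}, with leaves matched by their monomials. It is stated in~\cite[Lemma~1]{GS} and~\cite[Section~3]{GBRS} that polynomially equivalent staged trees represent the same model. They do define the same monomial map. However, their sum-to-one conditions can cut out different models.

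\begin{example}[One polynomial, two models]\label{ex:different}
Let each of $X,X',Y,Y',Z,Z'$ stand for a pair of labels and also for its sum, with twelve distinct labels in all. Consider
\[
c=r_1(XY+X'Y')+r_2(XZ+X'Z').
\]
We give two square-free staged trees with this polynomial and root floret $\{r_1,r_2\}$. In the first, both children of the root have stage $X\cup X'$, and the last level has stages $Y,Y',Z,Z'$. In the second, the children have stages $Y\cup Y'$ and $Z\cup Z'$, and the last level has stages $X,X'$. By Lemma~\ref{lem:stat}.1 the models have dimensions $1+3+4=8$ and $1+6+2=9$. So they differ under every matching of the leaves.
\end{example}

Thus $\Po(\T)$ is that part of the polynomial equivalence class which represents the model of $\T$. The following three moves do preserve the model. They are versions of the swap and resize of~\cite{GS}, and the third corresponds to cancelling two rows of the Horn matrix in~\cite{DMS}.

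\begin{lemma}[Moves]\label{lem:moves}
Each of the following operations produces a tree in $\Eq(\T)$.
\begin{enumerate}
\item \emph{Lifting.} If every path from a vertex $w$ to a leaf meets the stage $S$, we can rearrange the subtree at $w$ so that $w$ has stage $S$. The stages and atomic monomials are unchanged.
\item \emph{Grouping.} If $B$ is a proper subset of a stage $U$ and $\#B\ge2$, we can replace $U$ by the two stages $(U\setminus B)\cup\{b\}$ and $B$, where $b$ is a new label with $\mu_b=\mu_B$.
\item \emph{Absorbing.} If $b\in U$ and $\mu_b=\mu_W$ for a stage $W$, we can replace the two stages $U$ and $W$ by $(U\setminus\{b\})\cup W$.
\end{enumerate}
The last two operations only alter subtrees rooted at $U$-vertices and keep all other stages. Each operation takes time $O(n^2)$.
\end{lemma}

\begin{proof}
1. Mark the first $S$-vertex on every path from $w$ to a leaf. For $x\in S$, form a copy of the subtree at $w$ in which the subtree at each marked vertex is replaced by the subtree at its $x$-child. Attach this copy to $w$ by an edge labeled $x$. Each leaf below $w$ lies in exactly one copy and keeps its monomial. This takes time $O(n)$.

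2. At every $U$-vertex add an edge labeled $b$ and move the $B$-edges to its head. The new parameters are $\theta_b=\sum_{x\in B}\theta_x$ and $\theta_x/\theta_b$ for $x\in B$. This is a bijection of parameter spaces which preserves $p_\theta$.

3. The set $\{b\}$ is the feeder of $W$, so $W\ne U$. Take a $b$-edge of least depth whose head $w$ is not a $W$-vertex. By Lemma~\ref{lem:feeder}.2, applied at the tail of this edge, the path to $w$ has more $b$-edges than $W$-edges. Since $\mu_b=\mu_W$, every path from $w$ to a leaf meets $W$. Lift $W$ to $w$ and repeat. Later lifts occur at no smaller depth and leave $w$ a $W$-vertex, so there are fewer than $n$ lifts. Now every $b$-edge ends in a $W$-vertex, and there are no other $W$-vertices because $\mu_b=\mu_W$. Contracting all $b$-edges is the inverse of a grouping.
\end{proof}

\section{From one tree to all: finding the equivalent representations}

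\subsection{Root florets and diagrams}

We first describe a way of building a new stage from the stages of $\T$. We then show that the root floret of every equivalent tree is built in this way. In this subsection $\T$ need not be square-free.

\begin{definition}[Diagrams]\label{def:diagram}
A \emph{diagram} $(R,\pi)$ of $\T$ consists of the following.
\begin{enumerate}
\item A set $R$ of stages, one of which is called the \emph{source}. Every other member of $R$ has a feeder, and these feeders are pairwise disjoint subsets of $\bigcup R$. The labels of $\bigcup R$ which lie in none of them are \emph{free}.
\item A partition $\pi$ of the free labels into partial sets, called \emph{blocks}.
\end{enumerate}
The \emph{output} of the diagram is $\{\mu_P: P\in\pi\}$. The diagram is \emph{tight} if all blocks are singletons and all the feeders in 1 have at least two elements. It is \emph{trivial} if it is tight and $\#R=1$.
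\end{definition}

The output of a tight diagram is its set of free labels. In particular, every stage is the output of a trivial diagram.

Let $S_1,\dots,S_r$ be the members of $R$ in increasing order. By Lemma~\ref{lem:feeder}.2 the source is $S_1$, and $B(S_{j+1})\subseteq S_1\cup\dots\cup S_j$. Put
\begin{equation}\label{eq:exchange}
U_1=S_1,\qquad U_{j+1}=\big(U_j\setminus B(S_{j+1})\big)\cup S_{j+1}.
\end{equation}
As the feeders are disjoint, $B(S_{j+1})\subseteq U_j$. This inclusion is proper because $U_j$ contains the stage $S_j$. The set $U_r$ consists of the free labels, and for the same reason it has at least two blocks. Finally, $\mu_{U_j}=\mu_{S_1}$ for all $j$. Hence the vectors in the output sum to $\mu_{S_1}$, and $\mu_{S_j}\neq\mu_{S_1}$ for $j>1$.

\begin{lemma}\label{lem:unique}
A set $F$ of vectors is the output of at most one diagram. In time $O(n^3)$ we can find this diagram or conclude that there is none.
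\end{lemma}

\begin{proof}
Let $t$ be the sum of $F$. By Lemma~\ref{lem:feeder}.1, $F$ determines the blocks. Consider the smallest set of stages which contains every stage intersecting a block and which, along with any $W$ with $\mu_W\ne t$, contains every stage intersecting $B(W)$. The set $R$ has these two properties. Also, each member of $R$ intersects a block or the feeder of a later member. So $R$ is this smallest set. We compute it by $O(n)$ applications of Lemma~\ref{lem:feeder}.1 and then check Definition~\ref{def:diagram}.
\end{proof}

\begin{proposition}[From diagrams to stages]\label{prop:install}
Let $(R,\pi)$ be a diagram with output $F$. In time $O(n^3)$ we can construct a tree in $\Eq(\T)$ which has $F$ as a stage, keeps all stages outside $R$, and differs from $\T$ only within subtrees rooted at vertices of the source stage. If the diagram is tight, this tree lies in $\Po(\T)$.
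\end{proposition}

\begin{proof}
Suppose that $U_j$ is a stage of the current tree, as it is for $j=1$. Group $B(S_{j+1})$ into one label, unless it is a singleton already. The resulting label has count vector $\mu_{S_{j+1}}$, so we can absorb $S_{j+1}$ and obtain the stage $U_{j+1}$. When $U_r$ is reached, group each block which is not a singleton. These are $O(n)$ moves. For a tight diagram each absorption deletes exactly the label just created, and there is no final grouping. So the set of labels is unchanged.
\end{proof}

For the converse we use that a parameter of an equivalent tree can be expressed in two ways: as a polynomial in $\theta$, and as a ratio of linear forms in the data. Call a finite nonempty family $(z_i)_{i\in I}$ of nonzero vectors in $\NN^\Omega$, with sum $t$, \emph{compatible} if there is a polynomial map $g:\Pi\to\RR^I$ such that
\begin{equation}\label{eq:compatible}
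g_i(\hat\theta(u))=\frac{u\cdot z_i}{u\cdot t}\qquad\text{for all }u\in\RR_{>0}^\Omega\text{ and }i\in I.
\end{equation}
Since $\hat\theta$ is onto $\Pi^\circ$, this map is unique as a function on $\Pi$. It is positive on $\Pi^\circ$ and nonnegative on $\Pi$. We say that a function on $\Pi$ \emph{depends on} $S$ if its value can be changed by altering only $\theta_S$.

\begin{lemma}\label{lem:peel}
Let $(z_i)$ be compatible with a nonconstant map $g$, and let $S$ be the last stage on which $g$ depends. There are vectors $d_x\in\NN^I$ for $x\in S$, not all equal and with a common coordinate sum $k\geq1$, and nonnegative polynomial maps $g^0:\Pi\to\RR^I$ and $\rho:\Pi\to\RR$, with these properties.
\begin{enumerate}
\item We have $g=g^0+\rho\sum_{x\in S}\theta_xd_x$. The maps $g^0$ and $\rho$ depend only on stages other than $S$ on which $g$ depends.
\item The vectors $z_i^0=z_i-\sum_{x\in S}d_{xi}\mu_x$ lie in $\NN^\Omega$. The nonzero ones, together with $k\mu_S$, form a compatible family with sum $t$. Its map is $(g^0,k\rho)$, with identically zero coordinates omitted.
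\end{enumerate}
Consequently, the map of every compatible family is affine in the parameters of each single stage.
\end{lemma}

\begin{proof}
For $x\in S$ choose a leaf $\omega_x$ below the $x$-edge of $a_S$. Fix distinct $x,y\in S$ and $u>0$. For small real $s$, let $u_s$ arise from $u$ by adding $s$ at $\omega_x$ and subtracting $s$ at $\omega_y$. Among the labels of $S$ and of earlier stages, the counts at $\omega_x$ and $\omega_y$ differ only for $x$ and $y$. So on these stages, passing from $\hat\theta(u)$ to $\hat\theta(u_s)$ just moves the mass $s/(u\cdot\mu_S)$ from $y$ to $x$. As $g$ does not depend on later stages,
\begin{equation}\label{eq:line}
g_i(\hat\theta(u_s))=\frac{u\cdot z_i+s\delta_i}{u\cdot t+s\delta},
\qquad\delta_i=z_i(\omega_x)-z_i(\omega_y),\quad\delta=\sum_i\delta_i,
\end{equation}
is a polynomial in $s$. If $\delta\ne0$, this forces the quotient to equal $\delta_i/\delta$ for all $i$ and $u$, so that $g$ is constant. Hence $\delta=0$.

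Put $d_{xi}=z_i(\omega_x)-\min_{y\in S}z_i(\omega_y)$. By what we have just shown, $k=\sum_id_{xi}$ is independent of $x$. Write $\partial_{xy}=\partial/\partial\theta_x-\partial/\partial\theta_y$, a derivative tangent to $\Pi$. Differentiating \eqref{eq:line} at $s=0$ gives
\begin{equation}\label{eq:derivative}
(\partial_{xy}g)(\hat\theta(u))=\frac{u\cdot\mu_S}{u\cdot t}\,(d_x-d_y).
\end{equation}
Since $g$ depends on $S$, the $d_x$ are not all equal, and so $k\ge1$. A nonzero coordinate of \eqref{eq:derivative} yields a polynomial $\rho$ with $\rho(\hat\theta(u))=u\cdot\mu_S/u\cdot t$, which depends only on stages on which $g$ depends. This ratio is the same for $u$ and $u_s$. Thus $\partial_{xy}\rho=0$ for all $x,y\in S$, and $\rho$ does not depend on $S$. By \eqref{eq:derivative}, neither does $g^0=g-\rho\sum_x\theta_xd_x$. This proves 1.

Given $i$, choose $y\in S$ with $d_{yi}=0$. Then $g^0_i$ is the value of $g_i$ after setting $\theta_y=1$ and the rest of $\theta_S$ to zero. So $g_i^0\ge0$. By the definitions,
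\[
g^0_i(\hat\theta(u))=\frac{u\cdot z_i^0}{u\cdot t}\qquad\text{for all }u>0,
\]
and therefore $z_i^0\ge0$. The rest of 2 follows. The last claim follows from 1 and 2 by induction on the number of stages on which $g$ depends.
\end{proof}

\begin{proposition}[From stages to diagrams]\label{prop:key}
Let $\T'\in\Eq(\T)$, let $v\subseteq\Omega$ be an inner vertex of both trees, and let $F$ be its stage in $\T'$.
\begin{enumerate}
\item $F$ is the output of a diagram $(R,\pi)$ of $\T$.
\item No member of $R$ other than $F$ is a stage of $\T'$.
\item If $\T'\in\Po(\T)$ and the path from the root to $v$ in $\T'$ does not meet $\bigcup R$, then the diagram is tight.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\theta\in\Pi^\circ$ let $\theta'$ be the parameter of $p_\theta$ in $\T'$. Write $F=\{z_i:i\in I\}$ with sum $t$, let $v_i$ be the corresponding children of $v$ in $\T'$, and put
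\[
g_i(\theta)=\theta'_{z_i}=p_\theta(v_i)/p_\theta(v).
\]
This is the sum, over $\omega\in v_i$, of the product of the parameters on the path from $v$ to $\omega$ in $\T$. So $g$ is a polynomial map. At a corner exactly one path from $v$ has product one, so $g$ sends corners to unit vectors. The two trees have the same maximum likelihood distribution. Hence Lemma~\ref{lem:stat}.2, applied to both, gives \eqref{eq:compatible}.

\smallskip
\emph{Step 1: a weighted graph.} Consider any compatible family whose map $g$ sends corners to unit vectors. We claim that there are a set $R$ of stages on which $g$ depends, positive integers $k_S$ for $S\in R$, and an acyclic directed multigraph on $R\sqcup I$ with one source and with sinks $I$, such that:
\begin{enumerate}
\item[(a)] the arcs leaving $S\in R$ are the labels of $S$, and they do not all have the same head;
\item[(b)] if we assign $z_i$ to the node $i$, $k_S\mu_S$ to the node $S$ and $k_S\mu_x$ to each arc $x\in S$, then the source carries $t$, and every other node carries the sum of the vectors on its incoming arcs;
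\item[(c)] $g_i(\theta)$ is the probability that a walk from the source, choosing each arc $x$ with probability $\theta_x$, ends at $i$.
\end{enumerate}
We use induction on the number of stages on which $g$ depends. If $g$ is constant, it is a unit vector with positive coordinates. Then $\#I=1$ and a single node suffices.

Otherwise apply Lemma~\ref{lem:peel}. Let $\sigma$ be a corner with $\rho(\sigma)>0$. Varying $\sigma_S$, we see that all the vectors $g^0(\sigma)+\rho(\sigma)d_x$ are unit vectors. Two of them are distinct, and both are at least $g^0(\sigma)\geq0$. Hence $g^0(\sigma)=0$ and $k\rho(\sigma)=1$, and each $d_x$ has a single nonzero entry $k$, say in position $i(x)$. Such a corner exists, because $\rho$ is positive on $\Pi^\circ$ and affine in each stage. At a corner with $\rho=0$ we have $g^0=g$. So $(g^0,k\rho)$ also sends corners to unit vectors.

Take the graph for the new family. Turn its sink for $k\mu_S$ into the node $S$ with $k_S=k$. Add a sink $i$ whenever $z_i^0=0$, and draw each $x\in S$ as an arc from $S$ to $i(x)$. Properties (a)--(c) follow from Lemma~\ref{lem:peel}. This proves the claim, which we now apply to $F$.

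\smallskip
\emph{Step 2: all weights equal one.} As $\#F\ge2$, the source is a stage $S_1$. Write $x^-$ and $x^+$ for the tail and head of an arc $x$, and $k_x$ for the weight of its tail. By (b), every real function $\varphi$ on the nodes satisfies
\begin{equation}\label{eq:flow}
\sum_xk_x\big(\varphi(x^+)-\varphi(x^-)\big)\mu_x=\sum_i\big(\varphi(i)-\varphi(S_1)\big)z_i .
\end{equation}
Fix $\theta\in\Pi^\circ$, $p=p_\theta$ and $j\in I$. Let $\psi(N)$ be the probability that the walk from the node $N$ ends at $j$, minus $g_j(\theta)$. Put $\gamma_x=\psi(x^+)-\psi(x^-)$. Then
\[
\psi(S_1)=0,\qquad\sum_{x\in S}\theta_x\gamma_x=0\quad(S\in R),\qquad\sum_i\theta'_{z_i}\psi(i)=0 .
\]
For $\varphi=\psi$, equation \eqref{eq:flow} reads $\sum_xk_x\gamma_x\mu_x=\sum_i\psi(i)z_i$. Apply Lemma~\ref{lem:stat}.3 in $\T$ to the left side and in $\T'$ to the right side, with coefficient zero on all other labels. This gives
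\[
\sum_xk_x^2\gamma_x^2\,(p\cdot\mu_x)=\sum_i\psi(i)^2\,(p\cdot z_i).
\]
Next take $\varphi=\psi^2$ in \eqref{eq:flow} and form the scalar product with $p$. For $S\in R$ we have $\sum_{x\in S}\theta_x\big(\psi(x^+)^2-\psi(S)^2\big)=\sum_{x\in S}\theta_x\gamma_x^2$. So Lemma~\ref{lem:stat}.1 yields
\[
\sum_xk_x\gamma_x^2\,(p\cdot\mu_x)=\sum_i\psi(i)^2\,(p\cdot z_i).
\]
Subtracting, we get $\sum_xk_x(k_x-1)\gamma_x^2\,(p\cdot\mu_x)=0$, a sum of nonnegative terms. Let $S\in R$. Since $g$ depends on $S$, by (c) we can choose $\theta$ and $j$ so that $\gamma_x\ne0$ for some $x\in S$. Hence $k_S=1$.

By (a), the arcs entering any node form a partial set. By (b), the arcs entering a stage $W\neq S_1$ therefore form its feeder, and those entering $i$ form a block with count vector $z_i$. This proves 1.

\smallskip
\emph{Step 3: common stages.} Let $U\ne F$ be a stage of both trees. Then $\theta_U=\theta'_U$ by Lemma~\ref{lem:stat}.1. Replacing this vector by $\eta$ multiplies $p(\omega)$ by $\prod_{x\in U}(\eta_x/\theta_x)^{\mu_x(\omega)}$ in either parametrization. So a change of $\theta_U$ changes no parameter of $\T'$ outside $U$. Thus $g$ does not depend on $U$, and $U\notin R$. This proves 2.

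\smallskip
\emph{Step 4: tightness.} Assume the hypotheses of 3. Each $z_i$ is a label of $\T$, so its block is a singleton by Lemma~\ref{lem:feeder}.1. Suppose that some $S\in R$ other than the source has a feeder $\{x\}$. Then $x$ is not free, so $x\notin F$. Let $\Omega_0$ be the set of atoms on which $\mu_x=\mu_S$ vanishes. For $\omega\in\Omega_0$, the probability $p_\theta(\omega)$ does not depend on $S$.

Let $U'$ be the stage of $\T'$ containing $x$, and put $\lambda=1-\theta'_x$. Let $w$ be a vertex of $\T'$ whose path from the root avoids $x$. Induction from the leaves gives
\begin{equation}\label{eq:recover}
p_\theta(w)=\sum_{\omega\in w\cap\Omega_0}p_\theta(\omega)\,\lambda^{-m(w,\omega)},
\end{equation}
where $m(w,\omega)$ counts the $U'$-edges between $w$ and $\omega$ in $\T'$. At the root the left side is one. The right side is then strictly decreasing in $\lambda$, because some root-to-leaf path meets $U'$ and avoids $x$. So the probabilities of the atoms in $\Omega_0$ determine $\lambda$, and with it all values in \eqref{eq:recover}. These include $p_\theta(v)$ and all $p_\theta(v_i)$. Hence $g$ does not depend on $S$, contradicting $S\in R$.
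\end{proof}

We now have our first main result.

\begin{theorem}[Root florets]\label{thm:root}
Let $\T$ be any staged tree with $n$ leaves.
\begin{enumerate}
\item A set $F$ is the root floret of a tree in $\Eq(\T)$ if and only if it is the output of a diagram of $\T$ whose source meets every root-to-leaf path.
\item It is the root floret of a tree in $\Po(\T)$ if and only if, in addition, this diagram is tight.
\end{enumerate}
The diagram is unique. In time $O(n^3)$ we can decide either condition and, if it holds, construct such a tree.
\end{theorem}

\begin{proof}
If $F$ is the root floret of $\T'\in\Eq(\T)$, apply Proposition~\ref{prop:key} with $v=\Omega$. The source $S$ has $\mu_S=\mu_F$, which is positive on every atom. If $\T'\in\Po(\T)$, the diagram is tight by Proposition~\ref{prop:key}.3. Conversely, given such a diagram, make $F$ a stage by Proposition~\ref{prop:install}. It meets every root-to-leaf path, so we can lift it to the root. The remaining claims follow from Lemma~\ref{lem:unique}.
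\end{proof}

So the minimal primes which occur as root florets in $\Po(\T)$ are exactly those reached by the exchanges \eqref{eq:exchange}, with feeders of size at least two, from a stage which meets every path.

\begin{example}
Let $\T$ be the tree with nested representation
\[
c_\T=a_1\big(b_1(e_1+e_2)+b_2\big)+a_2\big(b_1(e_1+e_2)+b_2\big)+a_3(e_1+e_2).
\]
Only the stage $\{a_1,a_2,a_3\}$ meets every path. The feeder of $\{b_1,b_2\}$ is $\{a_1,a_2\}$, and the feeder of $\{e_1,e_2\}$ is $\{a_3,b_1\}$. Hence the root florets in $\Po(\T)$ are $\{a_1,a_2,a_3\}$, $\{a_3,b_1,b_2\}$ and $\{b_2,e_1,e_2\}$. The minimal prime $\langle a_1,a_2,e_1,e_2\rangle$ is excluded without any search for subtrees.
\end{example}

\subsection{The algorithm \texttt{EquivalentTrees}}

Now let $\T$ be square-free. Then every tree in $\Eq(\T)$ is square-free. Indeed, each point mass lies in the closure of the model of $\T$. In contrast, a tree which is not square-free has a path with two different labels of one stage, and its atom always has probability at most $1/4$.

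The algorithm fixes the stages of the vertices one at a time. It keeps a current tree and a set $D$ of inner vertices which is closed under taking ancestors. The stages of the vertices in $D$ are \emph{frozen}. A diagram $(R,\pi)$ of the current tree is a \emph{candidate} at $v$ if its source meets every path from $v$ to a leaf, and either the diagram is trivial or $R$ contains no frozen stage.

\medskip
\noindent\textbf{Algorithm} $\texttt{EquivalentTrees}(\T,D)$, first called with $D=\emptyset$.
\begin{enumerate}
\item If $D$ contains all inner vertices, output $\T$ and return.
\item Choose an inner vertex $v\notin D$ whose proper ancestors lie in $D$.
\item For each candidate at $v$, with output $F$:
\begin{enumerate}
\item in a copy of $\T$, make $F$ a stage by Proposition~\ref{prop:install};
\item lift $F$ to $v$ and call the result $\T_F$;
\item call $\texttt{EquivalentTrees}(\T_F,D\cup\{v\})$.
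\end{enumerate}
\end{enumerate}

\begin{theorem}[Listing]\label{thm:list}
Let $\T$ be a square-free staged tree with $n$ leaves. Then \textup{\texttt{EquivalentTrees}} lists $\Eq(\T)$ without repetition. Restricted to tight candidates, it lists $\Po(\T)$ without repetition. In both cases it uses memory $O(n^3)$, and time $O(n^4)$ before the first output, between consecutive outputs and after the last.
\end{theorem}

\begin{proof}
For a current tree $\T$, let $K(\T,D)$ be the set of trees in the class to be listed in which every member of $D$ is a vertex with the same stage as in $\T$. This set contains $\T$, and for $D=\emptyset$ it is the whole class. In a square-free tree the children of an $S$-vertex $w$ are the sets $\{\omega\in w:\mu_x(\omega)=1\}$ for $x\in S$. So all trees in $K(\T,D)$ agree on the edges leaving $D$. In Step~1 this gives $K(\T,D)=\{\T\}$. Otherwise they all have $v$ as an inner vertex, reached by the same path, and this path has only labels from frozen stages. We claim that $K(\T,D)$ is the disjoint union of the sets $K(\T_F,D\cup\{v\})$.

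First, each $\T_F$ exists and lies in $K(\T,D)$. For a trivial candidate we only lift at $v$. For any other candidate, Proposition~\ref{prop:install} keeps the frozen stages and the edges leaving $D$. By Lemma~\ref{lem:unique} the output $F$ is not a frozen stage, so it does not occur above $v$. Moreover $\mu_F$ is the count vector of the source and is thus positive on $v$. So $F$ can be lifted to $v$. Tight candidates preserve the labels.

Second, let $\T'\in K(\T,D)$ have stage $F$ at $v$. If $F$ is frozen, then it is a stage of $\T$ with $\mu_F>0$ on $v$. It does not occur above $v$, as $\T'$ is square-free. So its trivial diagram is a candidate. If $F$ is not frozen, take the diagram of Proposition~\ref{prop:key}. By part~2 of that proposition it contains no frozen stage, so none of its labels occurs above $v$. Its source has count vector $\mu_F>0$ on $v$ and hence meets every path from $v$ to a leaf. So it is a candidate, and it is tight by part~3 if $\T'\in\Po(\T)$. In both cases $\T'\in K(\T_F,D\cup\{v\})$. Different candidates have different outputs, which proves the claim and the correctness of the algorithm.

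To generate the candidates, compute all feeders in time $O(n^3)$ and choose a source which meets every path from $v$ to a leaf. A frozen source gives only its trivial diagram. Otherwise scan the later stages in increasing order. Each may be skipped. A stage which is not frozen may instead be added as in \eqref{eq:exchange}, provided that it has a feeder consisting of currently free labels. Then scan the free labels. Each may open a new block, or join an existing block if that block stays partial. For tight candidates we admit only feeders of size at least two and always open a new block. Each candidate arises from exactly one sequence of $O(n)$ choices, and every initial sequence of choices can be completed. So backtracking finds the next candidate in time $O(n^3)$.

Steps 3(a) and 3(b) take time $O(n^3)$. The recursion has depth at most $n$, every call leads to an output, and each level stores $O(n^2)$ integers. The bounds follow.
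\end{proof}

\subsection{Discussion of the algorithm}

First, the gain over \texttt{StagedTrees} can be exponential even when the outputs agree. For $k\ge2$, the tree with polynomial $\sum_{i=1}^ka_i(x_i+y_i)$ has $2^k$ minimal primes, since for each $i$ we may choose $\{a_i\}$ or $\{x_i,y_i\}$. \texttt{StagedTrees} inspects all of them and returns one tree. Here there is only one tight candidate at each vertex.

Second, the root florets themselves can be exponentially many and hard to count. For a graph $G$ with at least one vertex, put $X_i=x_i+x_i'$ for each vertex $i$ and consider
\[
c_\T=a_0+\sum_i(a_i+a_i')X_i+\sum_{\{i,j\}\in E(G)}a_{ij}X_iX_j ,
\]
where the $a$-labels form the root floret and each pair $\{x_i,x_i'\}$ is a stage. The feeders of two pairs intersect exactly when the corresponding vertices are adjacent. By Theorem~\ref{thm:root}, the root florets in $\Po(\T)$ are in bijection with the independent sets of $G$. Counting these is \#P-hard~\cite{PB}.

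Third, the generation of candidates does not use square-freeness. So the root florets in $\Eq(\T)$ or $\Po(\T)$ can be listed with delay $O(n^3)$ for every staged tree. For listing whole trees we used that a vertex and its stage determine the children. This fails in general, and we leave open whether Theorem~\ref{thm:list} extends to trees which are not square-free.

\section{The complexity of interpolating polynomials}

One might hope for a version of Theorem~\ref{thm:root} which refers to the polynomial alone. A related question from~\cite[Section~5]{GBRS} is how to tell whether a polynomial comes from a tree at all. For staged trees neither has an efficient answer unless $\mathrm P=\mathrm{NP}$. Polynomials are given here as lists of monomials.

\begin{theorem}\label{thm:hard}
The following problems are NP-complete, already in degree at most six.
\begin{enumerate}
\item Given a square-free staged tree $\T$ and a minimal prime $\langle F\rangle$ of the ideal of its atomic monomials, decide whether some staged tree with polynomial $c_\T$ has root floret $F$.
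\item Given a sum of distinct square-free monomials, decide whether it is the interpolating polynomial of a staged tree.
\end{enumerate}
\end{theorem}

\begin{proof}
A tree is a certificate of polynomial size, so both problems are in NP. We use two facts about square-free staged trees. Two labels of one stage never divide the same atomic monomial. Further, if $mx$ and $my$ are atomic monomials for labels $x\ne y$, then $x$ and $y$ lie in one stage. Indeed, by the first fact they must be the labels at which the two paths separate.

1. We reduce from positive one-in-three satisfiability~\cite{Sch}: given three-element sets $K\subseteq\{1,\dots,N\}$, decide whether some set $J$ intersects each of them exactly once. For $0\le i\le N$ put $X_i=x_i+x_i'$ and $Y_i=y_i+y_i'$, and let
\[
f=(a+a')\big((q+q')X_0+(s+s')Y_0\big)+\sum_Kr_K\Big(\prod_{i\in K\cup\{0\}}X_i+\prod_{i\in K\cup\{0\}}Y_i\Big).
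\]
Then $f=c_\T$ for the following staged tree. The root floret consists of $a,a'$ and all $r_K$, every child of the root has stage $\{x_0,x_0',y_0,y_0'\}$, and every remaining pair is a stage. Let $F$ consist of $q,q',s,s'$ and all $r_K$. Every monomial has exactly one label from $F$, so $\langle F\rangle$ is a minimal prime.

Given a solution $J$, we build a tree with root floret $F$. Below $r_K$ place the stage $\{x_i,x_i',y_i,y_i'\}$, where $J\cap K=\{i\}$. What remains below this stage, and below $q,q',s,s'$, is a product of pairs, and we make each such pair a stage. The result is a staged tree with polynomial $f$.

Conversely, take a staged tree with polynomial $f$ and root floret $F$. By the second fact, each pair lies within a stage. If the polynomial of a subtree is a product of pairs, then each of these pairs is a whole stage. This holds by the first fact, since a subtree containing one label of a stage contains all of them. Let $J$ be the set of those $i$ for which $\{x_i,x_i'\}$ occurs and is not a whole stage. The subtree below $q$ shows that $0\notin J$. The first stage below $r_K$ must supply a label to the monomials of both products. So it contains a pair $\{x_i,x_i'\}$ and also a $y$-label, whence $i\in J\cap K$. Below its edge $x_i$ the polynomial is the product of the other $X_j$ with $j\in K\cup\{0\}$. Thus $J\cap K=\{i\}$.

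2. With new labels $\alpha,\beta$ put $f^*=\alpha\sum_{z\in F}z+\beta f$. A staged tree for $f$ with root floret $F$ gives one for $f^*$ with root floret $\{\alpha,\beta\}$. Conversely, take a staged tree for $f^*$. The monomials $\alpha z$ put $F$ inside one stage. Every other label shares a monomial with a label of $F$, so $F$ is a stage. Lift it to the root. The subtree below $z\in F$ has polynomial $\alpha+\beta f_z$, where $f=\sum_{z\in F}zf_z$, so its first stage contains $\alpha$. If this stage contained a label $x\ne\alpha,\beta$, every path below the $x$-edge would meet $\beta$. This is impossible because $\{\beta\}$ is partial. So the stage is $\{\alpha,\beta\}$. Deleting the $\alpha$-edges with their leaves and contracting the $\beta$-edges gives a staged tree for $f$ with root floret $F$.
\end{proof}

In particular, unless $\mathrm P=\mathrm{NP}$, no algorithm with the input and output of \texttt{StagedTrees} runs in time polynomial in their combined size. Running it for the time allowed by an empty output would solve the second problem.

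\section{An application}

The staged tree for the Christchurch child health data in~\cite[Section~7]{GBRS} has $24$ atoms. Its stages are $A=\{a_1,\dots,a_5\}$ for access to credit, $H=\{h_1,h_2\}$ for hospital admission, and $L=\{l_1,l_2,l_3\}$ and $L'=\{l_4,l_5,l_6\}$ for life events. Writing $L$ and $L'$ also for the sums of their labels, we have
\[
c_\T=a_1(h_1L+h_2L)+a_2(h_1L+h_2L')+a_3(h_1L+h_2L')+a_4L'+a_5L' .
\]
Only $A$ meets every path, and $B(H)=\{a_1,a_2,a_3\}$. A feeder of $L$ could use only $a_1$ and $h_1$. Neither suffices alone, and together they count the atom $a_1h_1l_1$ twice. A feeder of $L'$ could use only $a_4$ and $a_5$, which miss the atom $a_2h_2l_4$. So the diagrams in Theorem~\ref{thm:root} have $R=\{A\}$ or $R=\{A,H\}$.

The root florets in $\Po(\T)$ are therefore $A$ and $\{h_1,h_2,a_4,a_5\}$. With the first, either $H$ or $L$ can be lifted to the child $a_1$. With the second, either $\{a_1,a_2,a_3\}$ or $L$ can be lifted to the child $h_1$. These are the four trees found in~\cite{GBRS}. So the phenomenon of Example~\ref{ex:different} does not occur here, and all four do represent the fitted model.

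Theorem~\ref{thm:root} also gives the root florets of the whole class $\Eq(\T)$. There are $52-1=51$ partitions of $A$ into at least two blocks, and $15-5=10$ partitions of $\{h_1,h_2,a_4,a_5\}$ which separate $h_1$ from $h_2$. Hence there are exactly $61$ root florets. None of them separates two atoms which differ only in the number of life events. So no staged tree for this model, in any parametrization, makes such a distinction at its root.

\end{document}
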